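# A Short Proof of Design Consistency for Score-Calibrated Logistic Regression with Two-Phase Complex Survey Samples

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

When a covariate is measured only in the second phase of a complex survey, the second-phase weights can be calibrated on the scores of a surrogate regression fitted to the first phase. Wang (2023) showed that the resulting logistic regression estimator is design consistent at rate $n_2^{-1/2}$, even if the covariate is predicted from a wrong model. This paper gives a short proof based on one identity. Fit the surrogate regression to both samples and divide each individual's second-phase residual by the first-phase residual. These ratios are positive, are close to one, and satisfy the calibration constraints exactly. The calibration factors minimize a distance from one, so they are at least as close in that distance, and the Cauchy–Schwarz inequality then gives the rate. The argument covers both types of two-phase design, general convex distances, and estimated predictions. Linearization and consistent variance estimation are derived afterwards.

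**Keywords**: Calibration, Design consistency, Logistic regression, Residual ratio, Two-phase design.

## 1 INTRODUCTION

Health surveys often measure an expensive covariate only in a subsample, or only in some survey cycles. A regression restricted to the complete records ignores what is known about the other participants. Calibration (Deville and Särndal, 1992) recovers part of this information when the auxiliary variables approximate the influence functions of the regression coefficients (Breslow et al., 2009; Lumley et al., 2011). Wang (2023) developed this approach for complex sampling in both phases, with surrogate score functions as the auxiliary variables. The main theorem of that paper is root-$n_2$ design consistency of the calibrated logistic regression estimator. It is accompanied by a Taylor linearization variance estimator.

Such estimators are usually studied through the Lagrange multiplier of the calibration problem. One shows that the multiplier exists and is small, and then expands the estimating equations in the multiplier and the coefficients. Saegusa and Wellner (2013) give an empirical process treatment for an independent first-phase sample, with bounded auxiliary variables and bounded calibration functions. Kluger and Bates (2026) treat a raking-type estimator under multiwave sampling. Closest to the present setting, Lu and Wang (2026) expand the stacked score and calibration equations for two complex surveys.

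This paper proves the consistency theorem by writing down weights that satisfy the constraints. The proof uses no multiplier, no expansion of estimating equations, and no uniform law of large numbers. It does not invert the moment matrix of the auxiliary variables, and the dependence between the two phases never enters. The only other tool is an elementary bound for the maximizer of a concave function.

Several ingredients are familiar. Bounding optimal weights by a feasible competitor is standard in work on covariate balancing (Athey et al., 2018; Wong and Chan, 2018). Reading a logistic score equation as an exact balance condition underlies the overlap weights of Li et al. (2018). Chen and Chen (2000) and Lu and Wang (2026) fit the surrogate model to both samples to form augmented estimators. The concavity bound is of the kind used by Hjort and Pollard (1993) and Kuchibhotla (2018), and the variance argument follows Krewski and Rao (1981) and Binder (1983). The contribution here is the use of the residual ratio as the competitor, which we have not seen elsewhere.

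Wang's conditions C1–C6 and original proof are in a supplement that was not available to us. We therefore state standard design-based conditions in full, and do not claim that they match C1–C6 item by item. No result of Wang (2023) is used in the proofs.

## 2 NOTATION AND MODEL

Individual $i$ of a finite population ($FP$) of size $N$ has an outcome $y_i\in\{0,1\}$ and a covariate vector $x_i$ of fixed dimension, which includes the intercept and any interactions. Some components of $x_i$ are observed only in the second-phase sample $s_2$. The remaining components, the outcome, and the ancillary variables are observed in the first-phase sample $s_1\supset s_2$. We write $n=n_2$ for the size of $s_2$, or its expected size if that is random.

**Type I Two-Phase Sample Design** The sample $s_1$ is drawn from $FP$ with inclusion probabilities $\pi_{1,i}$, and $s_2$ is drawn from $s_1$ with conditional probabilities $\pi_{2,i}$. The weights are $w_{1,i}=1/\pi_{1,i}$ on $s_1$ and $w_i=1/(\pi_{1,i}\pi_{2,i})$ on $s_2$.

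**Type II Two-Phase Sample Design** The sample $s_1$ pools $C$ survey cycles drawn from $FP$, and $s_2$ pools $B<C$ of them. A record from cycle $l$ has weights $w_{1,i}=1/(C\pi_i^{(l)})$ and $w_i=1/(B\pi_i^{(l)})$. An individual who is drawn more than once is listed once per draw.

For any variable $f$, let

$$P_Nf=\frac1N\sum_{i\in FP}f_i,\qquad P_1f=\frac1N\sum_{i\in s_1}w_{1,i}f_i,\qquad P_2f=\frac1N\sum_{i\in s_2}w_if_i .$$

Under both designs, $E(P_kf)=P_Nf$ for $k=1,2$ and every *fixed* $f$, that is, one that does not depend on the sample.

Put $\sigma(t)=1/(1+e^{-t})$ and $u_i(b)=\{y_i-\sigma(x_i^Tb)\}x_i$. The target $\beta$ solves $P_Nu(\beta)=0$, and we write $u_i=u_i(\beta)$. Limits are taken along a sequence of populations and designs with $n\to\infty$. We use $|\cdot|$ for Euclidean and operator norms, and "w.p.a.1" for "with probability approaching one". In formulas for individual units, $O_p$ and $o_p$ factors are uniform over the sampled units.

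## 3 THE CALIBRATION METHOD AND ITS CONSISTENCY

### 3.1 The Calibration Estimator and an Explicit Set of Feasible Weights

Wang's estimator is constructed as follows.

**Step 1** Predict the second-phase covariates throughout $s_1$. Let $\hat x_i^*$ be $x_i$ with these predictions substituted.

**Step 2** Put $\hat u_i^*(b)=\{y_i-\sigma(\hat x_i^{*T}b)\}\hat x_i^*$. Let $\hat\beta^*$ solve $P_1\hat u^*(b)=0$, and set $v_i=\hat u_i^*(\hat\beta^*)$.

**Step 3** For a distance function $G$, choose factors $\{F_i,\ i\in s_2\}$ to

$$\text{minimize }P_2G(F)\quad\text{subject to}\quad P_2(Fv)=P_1v=0. \tag{3.1}$$

Finally, $\hat\beta^{(calib)}$ solves

$$U(b)=P_2\{Fu(b)\}=0. \tag{3.2}$$

The proof rests on the following observation.

**Lemma 1 (residual ratio).** *Let $\tilde\beta^*$ be the surrogate fit in $s_2$, so that $P_2\hat u^*(\tilde\beta^*)=0$. The factors*

$$F_i^\circ=\frac{y_i-\sigma(\hat x_i^{*T}\tilde\beta^*)}{y_i-\sigma(\hat x_i^{*T}\hat\beta^*)} \tag{3.3}$$

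*are positive, satisfy the constraint in (3.1), and obey $|\log F_i^\circ|\le|\hat x_i^*|\,|\tilde\beta^*-\hat\beta^*|$.*

*Proof.* We have $F_i^\circ v_i=\hat u_i^*(\tilde\beta^*)$, so $P_2(F^\circ v)=0$. The residual $y_i-\sigma(t)$ equals $\sigma(-t)$ if $y_i=1$ and $-\sigma(t)$ if $y_i=0$. Its sign therefore does not depend on $t$, and the bound follows from $0<(\log\sigma)'<1$. ∎

Both surrogate fits estimate the same quantity, whether or not the predictions are good. Hence $F^\circ$ is close to one, and $P_2G(F)\le P_2G(F^\circ)$ forces $F$ to be close to one as well. This gives the main theorem.

**Theorem 1.** *Assume conditions R1–R5 in Supplementary Materials A.1. Under either design, w.p.a.1, $\hat\beta^*$ exists uniquely and (3.1) has a minimizer. For any minimizer, w.p.a.1, equation (3.2) has exactly one root within distance one of $\beta$, and no other root if the $F_i$ are nonnegative. This root satisfies*

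$$\hat\beta^{(calib)}=\beta+O_p(n_2^{-1/2}).$$

The complete proof is in Supplementary Materials A. Neither the outcome model nor the prediction model has to be correct. Wang (2023, equation 3.9) imposes positivity of the factors. Supplementary Materials B.1 shows that positivity holds w.p.a.1 even when it is not imposed.

### 3.2 Sample Variance Estimation

Let $x_i^*$ be the fixed limit of $\hat x_i^*$ in the sense of R4. Put $u_i^*=\{y_i-\sigma(x_i^{*T}\beta^*)\}x_i^*$, where $\beta^*$ is defined by $P_Nu^*=0$. Define

$$H=P_N\{\sigma'(x^T\beta)xx^T\},\qquad M=P_N(u^*u^{*T}),\qquad \Gamma=P_N(uu^{*T})M^{-1},$$

$$\Lambda=H^{-1}(I,\ \Gamma),\qquad T=\begin{pmatrix}P_2u\\P_1u^*-P_2u^*\end{pmatrix}.$$

Write $\hat\beta=\hat\beta^{(calib)}$. The sample versions are

$$\hat H=P_2\{F\sigma'(x^T\hat\beta)xx^T\},\qquad \hat\Gamma=P_2\{u(\hat\beta)v^T\}\{P_2(vv^T)\}^{-1},$$

$$\hat\Lambda=\hat H^{-1}(I,\ \hat\Gamma),\qquad \hat T=\begin{pmatrix}P_2\{Fu(\hat\beta)\}\\P_1v-P_2(Fv)\end{pmatrix}.$$

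Suppose stratum $h$ contains $m_h\ge2$ sampled primary sampling units (PSUs). Under the Type II design, strata from different cycles count as different strata. Let $T_{hj}$ and $\hat T_{hj}$ be the contributions of PSU $j$ of stratum $h$ to the sums $T$ and $\hat T$. Set

$$S=\sum_h\frac{m_h}{m_h-1}\sum_{j}(T_{hj}-\bar T_h)(T_{hj}-\bar T_h)^T,\qquad \bar T_h=\frac1{m_h}\sum_jT_{hj},$$

and define $\hat S$ in the same way from the $\hat T_{hj}$. The linearization variance estimator is $\hat V=\hat\Lambda\hat S\hat\Lambda^T$. For the chi-squared distance, it is the sandwich estimator for the score and calibration equations.

**Theorem 2.** *Under R1–R5 and condition R6 in Supplementary Materials B,*

$$\hat\beta^{(calib)}-\beta=\Lambda T+o_p(n_2^{-1/2}). \tag{3.4}$$

*If R7 also holds, then $\hat V=\operatorname{Var}(\Lambda T)+o_p(n_2^{-1})$.*

The proof is in Supplementary Materials B. Theorem 1 does not depend on it.

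## 4 DISCUSSION

The residual ratio explains why a wrong prediction model does not affect consistency. The amount by which calibration moves the weights is controlled by the disagreement between two fits of the same surrogate model. The relation between the surrogate and the true covariate plays no part in this bound. It matters only for efficiency, through (3.4).

The ratio also gives a finite-sample fact: positive calibration weights exist whenever both surrogate fits exist. The proof of Theorem 1 uses $G$ only through lower semicontinuity and the bounds (A.2), so range-restricted calibration needs no separate treatment.

The argument has limits. It requires residuals whose sign does not depend on the fit, as in the binary-outcome setting of Wang's theorem. It does not address the extensions to linear and Cox regression that Wang mentions, or calibration on further auxiliary variables.

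## SUPPLEMENTARY MATERIALS

## A Consistency

### A.1 Regularity Conditions

The letters $c$ and $K$ denote positive constants that may change from line to line.

**R1 (population).** The vectors $\beta$ and $\beta^*$ exist and are bounded. The eigenvalues of $P_N(xx^T)$ and $P_N(x^*x^{*T})$ are bounded away from zero. There are fixed $r_i\ge\max(1,|x_i|,|x_i^*|)$ with $P_Nr^{2+\epsilon}=O(1)$ for some $\epsilon\in(0,1]$.

**R2 (weights).** $w_i\ge cN/n$ for $i\in s_2$.

**R3 (design).** For $k=1,2$, $P_kf-P_Nf=o_p(1)$ for every fixed, uniformly bounded $f$. The three weighted means $P_2u$, $P_1u^*$ and $P_2u^*$ are $O_p(n^{-1/2})$.

**R4 (predictions).** The $x_i^*$ are fixed, and $|\hat x_i^*-x_i^*|=r_iO_p(n^{-1/2})$ on $s_1$.

**R5 (distance).** The function $G:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous. It is twice continuously differentiable near 1, with $G(1)=0$ and $G''(1)=1$.

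Condition R3 concerns only uncalibrated means of fixed variables. By Chebyshev's inequality it holds whenever $\operatorname{Var}(P_kf)\le Kn^{-1}P_Nf^2$ for fixed scalar $f$. Condition R4 is trivial for prespecified predictions. It also holds for a linear prediction model whose coefficients converge at rate $n^{-1/2}$ to any limit, with $r_i$ chosen to dominate the predictors and their interactions. Condition R5 includes the chi-squared, raking, empirical likelihood and range-restricted distances. No limit is assumed for $n_2/n_1$ or $n_1/N$, where $n_1$ is the size of $s_1$.

Markov's inequality gives $P_kr^{2+\epsilon}=O_p(1)$. By R2, $\max_{s_2}r_i^{2+\epsilon}\le KnP_2r^{2+\epsilon}$. Hence

$$P_kr^2=O_p(1),\qquad r_{\max}:=\max_{i\in s_2}r_i=o_p(n^{1/2}). \tag{A.1}$$

By R5, $G(f)$ is of exact order $(f-1)^2$ near 1, and by convexity it grows at least linearly away from 1. Hence

$$G(f)\le K(\log f)^2\ \text{ near }1,\qquad |f-1|\le K\{G(f)^{1/2}+G(f)\}\ \text{ for all }f. \tag{A.2}$$

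### A.2 Weighted Logistic Regression

**Lemma 2.** *Let $\ell$ be twice continuously differentiable, with $-\nabla^2\ell\succeq\lambda I$ on the closed unit ball about $b_0$ and $|\nabla\ell(b_0)|<\lambda$. Then $\nabla\ell$ has exactly one zero $\hat b$ in the ball, and $|\hat b-b_0|\le|\nabla\ell(b_0)|/\lambda$. If $\ell$ is concave everywhere, there is no other zero.*

*Proof.* Let $\hat b$ maximize $\ell$ on the ball, and put $t=\hat b-b_0$. Then $t^T\nabla\ell(\hat b)\ge0$, so

$$\lambda|t|^2\le t^T\{\nabla\ell(b_0)-\nabla\ell(\hat b)\}\le|t|\,|\nabla\ell(b_0)|.$$

This gives the bound. It also shows that $\hat b$ is interior, and hence a zero. Strict concavity excludes a second zero in the ball. The stationary points of a concave function form a convex set, so an isolated one is the only one. ∎

We apply the lemma to weighted logistic log-likelihoods, which are concave when the weights are nonnegative. Their curvature is checked as follows.

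Deleting the units with $r_i>L$ changes the matrices in R1 by at most $L^{-\epsilon}P_Nr^{2+\epsilon}$. Fix $L$ so large that their eigenvalues remain bounded away from zero. By R3 and R4, w.p.a.1, $|\hat x_i^*|\le2r_i$ on $s_1$ and

$$P_2(1_{r\le L}\,xx^T)\succeq cI,\qquad P_k(1_{r\le L}\,\hat x^*\hat x^{*T})\succeq cI\quad(k=1,2). \tag{A.3}$$

For bounded $b$, the retained units have bounded linear predictors, so $\sigma'$ is bounded away from zero on them. The deleted units contribute positive semidefinite terms. Thus there is a $\lambda>0$ such that, w.p.a.1,

$$P_2\{\sigma'(x^Tb)xx^T\}\succeq\lambda I,\qquad P_k\{\sigma'(\hat x^{*T}b)\hat x^*\hat x^{*T}\}\succeq\lambda I \tag{A.4}$$

on the unit balls about $\beta$ and $\beta^*$, respectively.

### A.3 Proof of Theorem 1

*The two surrogate fits are close.* Since $|y_i-\sigma|\le1$ and $|\sigma'|\le1$,

$$|\hat u_i^*(\beta^*)-u_i^*|\le(1+r_i|\beta^*|)\,|\hat x_i^*-x_i^*|=r_i^2O_p(n^{-1/2}).$$

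So $P_k\hat u^*(\beta^*)=O_p(n^{-1/2})$ for $k=1,2$, by R3 and (A.1). By Lemma 2 and (A.4), $\hat\beta^*$ and $\tilde\beta^*$ exist uniquely w.p.a.1, and both equal $\beta^*+O_p(n^{-1/2})$.

*The weights move little.* Lemma 1 gives $|\log F_i^\circ|=r_iO_p(n^{-1/2})$, which is uniformly $o_p(1)$ by (A.1). By (A.2), $P_2G(F^\circ)=O_p(n^{-1})$. The objective in (3.1) has compact sublevel sets and is finite w.p.a.1 at the feasible point $F^\circ$, so a minimizer exists. Every minimizer satisfies

$$P_2G(F)\le P_2G(F^\circ)=O_p(n^{-1}).$$

By (A.2), the Cauchy–Schwarz inequality and (A.1),

$$\Delta:=P_2(r|F-1|)\le K\{P_2r^2\cdot P_2G(F)\}^{1/2}+Kr_{\max}P_2G(F)=O_p(n^{-1/2}). \tag{A.5}$$

*The fit moves little.* Since $|u_i|\le r_i$, we have $|U(\beta)|\le|P_2u|+\Delta=O_p(n^{-1/2})$. For every $b$, the matrix $-\nabla U(b)$ differs from the first matrix in (A.4) by at most

$$P_2(r^2|F-1|)\le r_{\max}\Delta=o_p(1).$$

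Lemma 2, applied to the calibrated log-likelihood with $b_0=\beta$ and constant $\lambda/2$, completes the proof. ∎

## B Linearization and Variance Estimation

Theorem 2 uses two further conditions.

**R6 (smooth predictions).** $\hat x_i^*-x_i^*=J_i\hat\theta+r_io_p(n^{-1/2})$, where the $J_i$ are fixed, $|J_i|\le r_i$, and $\hat\theta=O_p(n^{-1/2})$ has fixed dimension.

**R7 (PSU sampling).** The $T_{hj}$ are independent, and identically distributed within strata. They satisfy $n\operatorname{Var}(T)=O(1)$ and $\sum_{h,j}E|n^{1/2}(T_{hj}-ET_{hj})|^{2+\epsilon}\to0$. The largest contribution of one PSU to $P_11+P_21$ is $o_p(1)$.

Both examples given for R4 satisfy R6. The first sentence of R7 is the usual with-replacement treatment of PSUs when sampling fractions are small.

### B.1 The Calibration Factors

This subsection uses only R1–R5. A convex minimization problem with affine equality constraints has a Lagrange multiplier if its value is finite and some feasible point is interior to the domain of the objective (Rockafellar, 1970, Theorem 28.2). The point $F^\circ$ qualifies w.p.a.1. So there is an $\eta$ such that each $F_i$ minimizes $G(f)-fv_i^T\eta$ over $f\in\mathbb R$.

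Choose $\tau>0$ so that $G$ is differentiable with $|G'(f)|\le2|f-1|$ whenever $|f-1|\le\tau$. Let

$$A=\{i\in s_2:\ r_i\le L,\ |F_i-1|\le\tau\}.$$

The units with $|F_i-1|>\tau$ have $P_2$-mass at most $\Delta/\tau=o_p(1)$. The residuals of the units with $r_i\le L$ are bounded away from zero. Thus (A.3) gives $P_2(1_Avv^T)\succeq cI$ w.p.a.1. On $A$ we have $v_i^T\eta=G'(F_i)$ and $|v_i|\le2r_i$, so

$$c|\eta|^2\le P_2\{1_A(v^T\eta)^2\}\le4|\eta|\Delta.$$

Hence $\eta=O_p(n^{-1/2})$, and $\max_{s_2}|v_i^T\eta|=o_p(1)$ by (A.1). For small $t$, the unique minimizer of $G(f)-ft$ is $(G')^{-1}(t)=1+t+o(t)$. Therefore

$$F_i=(G')^{-1}(v_i^T\eta)=1+v_i^T\eta+r_io_p(n^{-1/2}). \tag{B.1}$$

In particular, w.p.a.1 the factors are positive and solve the multiplier form of the calibration equation used by Wang (2023).

### B.2 Proof of the Expansion (3.4)

The law of large numbers in R3 extends to fixed $f$ with $|f_i|\le Kr_i^2$. Indeed, the units with $r_i>a$ contribute $O(a^{-\epsilon})$ in expected absolute value, and $a$ can be taken arbitrarily large. The truncation in A.2 also shows that $H^{-1}$ and $M^{-1}$, and hence $\Lambda$, are bounded.

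Put $a_i=x_i^{*T}\beta^*$ and $t_i=\hat x_i^{*T}\hat\beta^*-a_i$. Then

$$t_i=\beta^{*T}J_i\hat\theta+x_i^{*T}(\hat\beta^*-\beta^*)+r_io_p(n^{-1/2}),$$

$$v_i-u_i^*=\{y_i-\sigma(a_i)\}(\hat x_i^*-x_i^*)-\{\sigma(a_i+t_i)-\sigma(a_i)\}\hat x_i^*=r_i^2O_p(n^{-1/2}). \tag{B.2}$$

Let $\hat\phi$ stack $\hat\theta$ and $\hat\beta^*-\beta^*$. Since $|\sigma(a+t)-\sigma(a)-\sigma'(a)t|\le|t|^{1+\epsilon}$ for all $a$ and $t$, these displays and R6 give

$$v_i-u_i^*=D_i\hat\phi+r_i^{2+\epsilon}o_p(n^{-1/2}),$$

with fixed matrices satisfying $|D_i|\le Kr_i^2$. As $P_1v=0$ and $(P_2-P_1)D=o_p(1)$,

$$P_2v=(P_2-P_1)u^*+o_p(n^{-1/2}). \tag{B.3}$$

By (B.1), (B.2) and Theorem 1,

$$|F_iv_i-u_i^*|+|u_i(\hat\beta)-u_i|+|F_iu_i(\hat\beta)-u_i|=r_i^2O_p(n^{-1/2})\quad\text{on }s_2. \tag{B.4}$$

Since $P_2r^3\le r_{\max}P_2r^2=o_p(n^{1/2})$, any error of size $r_i^3O_p(n^{-1/2})$ has $P_2$-mean $o_p(1)$. Consequently

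$$P_2(vv^T)=M+o_p(1),\qquad P_2(uv^T)=\Gamma M+o_p(1),\qquad -\nabla U(b)=H+o_p(1).$$

The last relation holds uniformly on the segment from $\beta$ to $\hat\beta$, and the second also holds with $u(\hat\beta)$ in place of $u$. In particular, $\hat\Lambda=\Lambda+o_p(1)$.

Substituting (B.1) into the constraint and the score gives

$$0=P_2v+M\eta+o_p(n^{-1/2}),\qquad U(\beta)=P_2u+\Gamma M\eta+o_p(n^{-1/2}).$$

By (B.3), $U(\beta)=(I,\ \Gamma)T+o_p(n^{-1/2})$. Integrating $\nabla U$ along the segment gives $U(\beta)=\{H+o_p(1)\}(\hat\beta-\beta)$, which proves (3.4). ∎

### B.3 Proof of Consistency of the Variance Estimator

Fix a unit vector $e$, and put $\zeta_{hj}=n^{1/2}e^T(T_{hj}-ET_{hj})$ and $\nu_h=E\zeta_{hj}^2$. Then

$$ne^TSe=\sum_{h,j}\zeta_{hj}^2-\sum_h\frac1{m_h-1}\sum_{j\ne l}\zeta_{hj}\zeta_{hl}.$$

Split the first sum according to whether $|\zeta_{hj}|\le1$. The variance of the bounded part and the mean of the other part are each at most $\sum E|\zeta_{hj}|^{2+\epsilon}\to0$. So the first sum equals $ne^T\operatorname{Var}(T)e+o_p(1)$.

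The second sum has mean zero and variance at most $4\sum_h\nu_h^2$. This tends to zero because R7 gives $\max_h\nu_h\to0$ and $\sum_h\nu_h=O(1)$. Hence $S=\operatorname{Var}(T)+o_p(n^{-1})$.

Let $q_{hj}$ be the contribution of PSU $(h,j)$ to $P_1r^2+P_2r^2$. Then $\sum q_{hj}=O_p(1)$. Hölder's inequality, the bound $P_kr^{2+\epsilon}=O_p(1)$ and the last part of R7 give $\max q_{hj}=o_p(1)$. By (B.2) and (B.4),

$$\sum_{h,j}|\hat T_{hj}-T_{hj}|^2\le O_p(n^{-1})\sum_{h,j}q_{hj}^2=o_p(n^{-1}).$$

As a function of the PSU contributions, $(e^TSe)^{1/2}$ is a seminorm bounded by $(2\sum|T_{hj}|^2)^{1/2}$. The triangle inequality and $S=O_p(n^{-1})$ therefore give $\hat S=S+o_p(n^{-1})$. Together with $\hat\Lambda=\Lambda+o_p(1)$, this proves $\hat V=\operatorname{Var}(\Lambda T)+o_p(n^{-1})$. ∎

## REFERENCES

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* **80**, 597–623.

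Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. *International Statistical Review* **51**, 279–292.

Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E., and Kulich, M. (2009). Improved Horvitz–Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. *Statistics in Biosciences* **1**, 32–49.

Chen, Y.-H., and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *Journal of the Royal Statistical Society, Series B* **62**, 449–460.

Deville, J.-C., and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* **87**, 376–382.

Hjort, N. L., and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Kluger, D. M., and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

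Krewski, D., and Rao, J. N. K. (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. *Annals of Statistics* **9**, 1010–1019.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* **113**, 390–400.

Lu, Y., and Wang, L. (2026). Improving efficiency of regression analyses by integrating data from population-representative surveys: a model-assisted calibration approach. arXiv:2606.31381.

Lumley, T., Shaw, P. A., and Dai, J. Y. (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. *International Statistical Review* **79**, 200–220.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

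Saegusa, T., and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Annals of Statistics* **41**, 269–295.

Wang, L. (2023). Using model-assisted calibration methods to improve efficiency of regression analyses with two-phase samples under complex survey designs. arXiv:2312.08530.

Wong, R. K. W., and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* **105**, 199–213.
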